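\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\newdefinition{defn}{Definition}

\newcommand{\UB}{\textnormal{UB}}
\newcommand{\opt}{\textnormal{\textsc{opt}}}
\newcommand{\alg}{\textnormal{\textsc{alg}}}
\newcommand{\DIAM}{\textnormal{DIAM}}
\newcommand{\RAD}{\textnormal{RAD}}
\newcommand{\PNP}{\textsf{P}=\textsf{NP}}

\begin{document}
\begin{frontmatter}

\title{The Weighted Sum Trade-Off Is Optimal\\
for Bicriteria Minimum-Diameter Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If an objective is monotone and sublinear in the costs, running an $\alpha$-approximation algorithm on weighted sums of two cost functions yields the bicriteria guarantees $(\alpha\cdot(1+\epsilon),\alpha\cdot(1+\frac1\epsilon))$. We show that this trade-off is exactly the limit of polynomial-time approximation for undirected spanning trees whose diameter is measured under two cost functions, where $\alpha=1$. Unless $\PNP$, an $(a,b)$-approximation algorithm with rational constants $a,b\geq1$ exists if and only if $\frac1a+\frac1b\leq1$. For integral~$\frac1\epsilon$, the lower bound remains valid up to $\frac1\epsilon=n^{1-\delta}$ in graphs with $n$~vertices, for every fixed $\delta>0$.

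Moreover, for every rational $\alpha\geq1$, we give a robust minimum-radius arborescence problem in directed graphs whose $k$-criteria version, for each fixed~$k$, can be approximated within rational factors $(a_1,\dots,a_k)$ if and only if $\sum_i\frac{\alpha}{a_i}\leq1$, again unless $\PNP$. All lower bounds are direct reductions from 3SAT.
\end{abstract}

\begin{keyword}
multicriteria optimization \sep hardness of approximation \sep minimum-diameter spanning tree \sep approximate Pareto curve
\end{keyword}
\end{frontmatter}

\section{Introduction}
The simplest way to handle two cost functions in a minimization problem is to add them with suitable weights and to call an algorithm for a single cost function. This approach needs almost no knowledge of the problem. Its drawback is a trade-off between the two approximation guarantees: as one of them approaches the unicriterion guarantee, the other one grows without bound.

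\medskip

For some problems, the trade-off is only a weakness of the approach. Shortest paths and minimum-cost spanning trees, for example, admit bicriteria approximation schemes. This raises the question of whether there are natural problems for which \emph{no} polynomial-time algorithm improves on \emph{any} point of the trade-off. If the unicriterion problem can itself only be approximated, one can also ask whether its approximation factor really has to be multiplied by the loss caused by the second objective.

\medskip

In this article, we answer both questions affirmatively, assuming $\textsf{P}\neq\textsf{NP}$. The problems we use ask for a tree in which all paths are short.

\subsection{Previous Work}
Halffmann et al.~\cite{HRTW} turn any $\alpha$-approximation algorithm for the weighted sum problem of a positive-valued bicriteria minimization problem into an $(\alpha\cdot(1+2\epsilon),\alpha\cdot(1+\frac2\epsilon))$-approximation for $0<\epsilon\leq1$, both for the budget-constrained problem and for the Pareto curve. Under further assumptions on the given algorithm, they reach $(\alpha\cdot(1+\epsilon),\alpha\cdot(1+\frac1\epsilon))$. Related general results are due to Gla{\ss}er et al.~\cite{GRSW}. Bazgan et al.~\cite{BRTV} extend the approach to more objectives and show that their analysis of the solutions of weighted sum problems is tight. Such examples limit the approach itself, but say nothing about other algorithms for a given problem.

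\medskip

For two objectives of the same type, the guarantee $(\alpha\cdot(1+\epsilon),\alpha\cdot(1+\frac1\epsilon))$ goes back to Marathe et al.~\cite{Marathe}, whose search procedure is examined in Appendix~2 of~\cite{HRTW}. Table~1 of~\cite{Marathe} lists the guarantee $(1+\epsilon,1+\frac1\epsilon)$ for two spanning tree problems: one with two total costs and one with two diameters. For the first, Ravi and Goemans~\cite{RG} obtained an approximation scheme. For the second, Marathe et al.\ observe weak \textsf{NP}-hardness and give an approximation scheme for graphs of bounded treewidth. To our knowledge, neither a better algorithm for general graphs nor a result excluding an approximation scheme has been published.

\medskip

Among hardness results for other problems, the closest in spirit is due to Khuller et al.~\cite{KRY}. They determine the exact trade-off between the weight of a tree and the stretch of its root paths under a single cost function, where each quantity is compared with its own separate optimum. Hardness of approximating the bicriteria minimum $s$-$t$-cut problem is studied in~\cite{PY,BHBRT}.

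\subsection{Our Contribution}
We determine the approximability of the spanning tree problem with two diameters. For all constants $a,b\geq1$ with $\frac1a+\frac1b>1$, it is \textsf{NP}-hard to compute an $(a,b)$-approximation for the budget-constrained problem or an $(a,b)$-approximate Pareto curve (Theorem~\ref{thm:diam}). The pairs $(1+\epsilon,1+\frac1\epsilon)$ are exactly the solutions of $\frac1a+\frac1b=1$, so none of them can be improved in either component.

The algorithms in~\cite{HRTW} remain polynomial when $\frac1\epsilon$ grows polynomially with the input. We cover this range as well: for integral $\frac1\epsilon\leq n^{1-\delta}$, it is \textsf{NP}-hard to improve both components (Theorem~\ref{thm:growing}). In particular, if the budget must be respected exactly, the problem is \textsf{NP}-hard to approximate within~$n^{1-\delta}$, while a factor of $n-1$ is easy.

\medskip

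For $\alpha>1$, we consider arborescences in directed graphs whose arc lengths depend on one of a fixed number of scenarios. For every rational~$\alpha$, this gives a problem whose best possible unicriterion guarantee is~$\alpha$ and whose best possible bicriteria guarantees are $(\alpha\cdot(1+\epsilon),\alpha\cdot(1+\frac1\epsilon))$, unless $\PNP$. The result extends to any fixed number of objectives (Theorem~\ref{thm:rad}).

\medskip

For these problems, the method forms weighted sums of the \emph{costs}, as in~\cite{Marathe} and in the applications in~\cite{HRTW}. The general theorems of~\cite{HRTW} are stated for weighted sums of the \emph{objective values}. The two notions agree for total costs, but not for diameters or radii. We therefore also show that the constant-factor bicriteria lower bounds persist on instances that satisfy the hypothesis of~\cite{HRTW} literally (Corollary~\ref{cor:literal}).

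\medskip

Our reduction for spanning trees follows the subtractive Euclidean algorithm on a pair of integers proportional to $(\frac1a,\frac1b)$. Each subtraction is implemented by copies of a graph in which two disjoint connections exist exactly if a formula is satisfiable. This graph is essentially the one used by van~'t~Hof et al.~\cite{HPW} for the problem of finding two disjoint connected subgraphs. The new ingredient is the recursion, which adds up the individual conflicts without any loss against the upper bound.

\medskip

Section~\ref{sec:def} contains the definitions, and Section~\ref{sec:upper} recalls the upper bound. Section~\ref{sec:trees} treats spanning trees, Section~\ref{sec:arb} treats arborescences, and Section~\ref{sec:literal} considers instances with an easy weighted sum problem. Section~\ref{sec:conclusion} lists the questions that remain open.

\section{Problem Definition}\label{sec:def}
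An instance of a $k$-criteria problem consists of a graph with edge set~$E$, which determines a nonempty finite set of feasible solutions, and cost functions $c_1,\dots,c_k\colon E\to\mathbb{Z}_{\geq0}^d$. The numbers $k$ and~$d$ are fixed. The objectives are $f_i(x)=F(x,c_i)$ for one nonnegative, polynomially computable function~$F$, which is defined for all nonnegative rational costs and is integral for integral costs. We assume that $F$ is \emph{monotone} and \emph{sublinear}, i.\,e., for all nonnegative costs $c,c'$ and all rational $\lambda>0$,
\begin{align*}
 F(x,c)\leq F(x,c+c')\leq F(x,c)+F(x,c'),\qquad F(x,\lambda c)=\lambda F(x,c).
\end{align*}
We also assume that an integer $\UB\geq1$ bounding all objective values can be computed in polynomial time. The following two problems have these properties.

\begin{prob}[$\DIAM$]
Given a connected undirected graph with scalar edge costs, the feasible solutions are the spanning trees. The value $F(T,c)$ is the largest cost of a path in~$T$.
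\end{prob}

The unicriterion version of $\DIAM$ can be solved exactly in polynomial time~\cite{HT}.

For $z\in\mathbb{Q}_{\geq0}^d$, let $|z|$ denote the sum of all entries of~$z$. For a fixed integer $1\leq h\leq d$, let $\|z\|$ denote the sum of its $h$~largest entries.

\begin{prob}[$\RAD_{d,h}$]
Given a directed graph with $d$-dimensional arc costs and a root~$r$ from which all vertices are reachable, the feasible solutions are the spanning arborescences rooted at~$r$. The value $F(T,c)$ is the maximum of $\|\sum_{e\in P}c(e)\|$ over all paths~$P$ in~$T$ that start at~$r$.
\end{prob}

For $d=1$, this objective is the radius of~$T$. For $h=1$, it is the worst radius among $d$~scenarios, which is the usual min-max criterion of robust optimization~\cite{KY}. We have
\begin{align}\label{eq:norm}
 \|z\|\leq|z|\leq\tfrac dh\cdot\|z\|.
\end{align}
Hence, a shortest path arborescence for the lengths~$|c(e)|$ is a $\frac dh$-approximation for the unicriterion version of $\RAD_{d,h}$.

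\begin{defn}
Let $a_1,\dots,a_k\geq1$. Given an instance and budgets $B_1,\dots,B_{k-1}>0$, let $\opt$ be the minimum of $f_k$ over the solutions with $f_i\leq B_i$ for all $i<k$. An \emph{$(a_1,\dots,a_k)$-approximation algorithm} runs in polynomial time and, whenever such solutions exist, returns a solution~$x$ with $f_i(x)\leq a_iB_i$ for $i<k$ and $f_k(x)\leq a_k\cdot\opt$.
\end{defn}

\begin{defn}
An \emph{$(a_1,\dots,a_k)$-approximate Pareto curve} is a set of solutions that contains, for each solution~$x^*$, a solution~$x$ with $f_i(x)\leq a_if_i(x^*)$ for all~$i$.
\end{defn}

A polynomial-time algorithm for such a curve yields an approximation algorithm with the same factors: among the members with $f_i\leq a_iB_i$ for $i<k$, return one that minimizes~$f_k$. Thus, \emph{all lower bounds below also apply to approximate Pareto curves}.

\medskip

Throughout, $\varphi$ is a 3SAT formula with $s\geq1$ variables and $t\geq1$ clauses. Each clause has between one and three literals, which belong to distinct variables. All our lower bounds use the following observation.

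\begin{lem}\label{lem:gap}
Suppose that, from~$\varphi$, one can compute in polynomial time an instance and positive numbers $B_1,\dots,B_k,R$ such that $a_iB_i<R$ for all~$i$ and
\begin{enumerate}[label=(\alph*)]
\item if $\varphi$ is satisfiable, some solution has $f_i\leq B_i$ for all~$i$,
\item otherwise, every solution has $f_i\geq R$ for some~$i$.
\end{enumerate}
Then there is no $(a_1,\dots,a_k)$-approximation algorithm unless $\PNP$.
\end{lem}

\begin{proof}
With budgets $B_1,\dots,B_{k-1}$, such an algorithm returns a solution with all objective values below~$R$ if and only if $\varphi$ is satisfiable.
\end{proof}

\section{The Guarantee of the General Method}\label{sec:upper}
This section restates the argument of~\cite{Marathe,HRTW} in the form that our lower bounds match. Let $\alg$ be an $\alpha$-approximation algorithm for the unicriterion problem, and let $a_1,\dots,a_k\geq1$ be rational constants.

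For positive rational numbers $D_1,\dots,D_k$, let $x$ be the solution that $\alg$ returns for the costs $c=\sum_i\frac{c_i}{a_iD_i}$. Since $F$ is monotone and sublinear, every solution~$x^*$ and every index~$j$ satisfy
\begin{align}\label{eq:ws}
 \frac{f_j(x)}{a_jD_j}\leq F(x,c)\leq\alpha\cdot F(x^*,c)\leq\sum_{i=1}^k\frac{\alpha}{a_i}\cdot\frac{f_i(x^*)}{D_i}.
\end{align}
We say that the call \emph{succeeds} if $f_j(x)\leq a_jD_j$ for all~$j$.

\medskip

Assume that $\sum_i\frac\alpha{a_i}\leq1$ and that the budgets can be met, and set $D_i=B_i$ for $i<k$. For $m\in\{1,\dots,\UB\}$, let call~$m$ use $D_k=m$, and let call~$0$ use $D_k=\frac1{2a_k}$. By~\eqref{eq:ws}, call~$m$ succeeds whenever $m\geq\opt$. If call~$0$ succeeds, its solution has $f_k=0$ by integrality, and we return it. Otherwise, we bisect the range from $0$ to~$\UB$, always keeping a failing lower end and a succeeding upper end. This finds an~$m$ such that call~$m-1$ fails and call~$m$ succeeds. Then $m\leq\opt$, so the solution of call~$m$ has the desired guarantee. Note that the bisection does not need the outcomes to be monotone in~$m$.

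\medskip

If $\sum_i\frac\alpha{a_i}<1$, choose a rational $\eta>0$ with $(1+\eta)\sum_i\frac\alpha{a_i}\leq1$. Let each~$D_i$ range over $\frac1{2a_i}$ and the powers of $1+\eta$ in $[1,\UB]$. Given~$x^*$, consider the call in which $D_i=\frac1{2a_i}$ if $f_i(x^*)=0$, and $D_i\leq f_i(x^*)\leq(1+\eta)D_i$ otherwise. It succeeds by~\eqref{eq:ws}, so its solution approximates~$x^*$. We summarize:

\begin{prop}\label{prop:upper}
If $\sum_i\frac\alpha{a_i}\leq1$, there is an $(a_1,\dots,a_k)$-approximation algorithm. If the inequality is strict, an $(a_1,\dots,a_k)$-approximate Pareto curve can be computed in polynomial time as well.
\end{prop}

\section{A Matching Lower Bound for Spanning Trees}\label{sec:trees}
We now consider $\DIAM$ with $k=2$ and write the costs of an edge as a pair. The construction first controls distances from a root~$r$. For a spanning tree~$T$, the \emph{root path} of a vertex~$v$ is the $r$-$v$-path in~$T$, and $T(v)=(T_1(v),T_2(v))$ denotes its cost.

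\subsection{The Construction}
For nonnegative integers $p,q$ that are not both zero, we define a connected simple graph $G(p,q)$ with root~$r$. Some vertices of degree one other than~$r$ are \emph{marked leaves}, and each marked leaf has \emph{type}~$1$ or~$2$.

If $q=0$ or $p=0$, the graph is a single edge of cost $(p,q)$ from~$r$ to a marked leaf. This leaf has type~$1$ if $q=0$ and type~$2$ if $p=0$. If $q>p\geq1$, we obtain $G(p,q)$ from $G(q,p)$ by exchanging the two costs and the two types.

If $p\geq q\geq1$, we start from $G(p-q,q)$. Each marked leaf of type~$1$ stays marked, and the cost of its edge is increased by $(q,0)$. Each marked leaf~$u$ of type~$2$ loses its mark and receives its own \emph{gadget}, which consists of the following new vertices and edges:
\begin{enumerate}
\item There are vertices $w_0,\dots,w_s$, one vertex for each of the $2s$ literals, and one vertex for each clause of~$\varphi$.
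\item Both literals of the $j$-th variable are joined to $w_{j-1}$, to~$w_j$, and to~$u$. Each clause is joined to its literals. All these edges have cost $(0,0)$.
\item The \emph{entry edge} $\{r,w_0\}$ has cost $(p,0)$.
\item Each clause is joined to its own new marked leaf of type~$1$ by an edge of cost $(q,0)$.
\item The vertex~$w_s$ is joined to a new marked leaf of type~$2$ by an edge of cost $(0,q)$.
\end{enumerate}
The only old vertices adjacent to the new vertices of this gadget are $r$ and~$u$.

\medskip

The idea is that the entry edge is too expensive for the clauses in the first cost, so the clauses have to be reached through~$u$. If $\varphi$ is unsatisfiable, this blocks every route from the entry edge to~$w_s$. Then $w_s$ is reached through~$u$ as well and inherits its second cost.

\begin{prop}\label{prop:euclid}
The graph $G(p,q)$ has the following properties:
\begin{enumerate}[label=(\alph*)]
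\item If $\varphi$ is satisfiable, some spanning tree~$T$ has $T(v)\leq(p,q)$ for all vertices~$v$.
\item If $\varphi$ is unsatisfiable, then, for every spanning tree~$T$, there are $i\in\{1,2\}$ and a marked leaf~$v$ of type~$i$ with $T_i(v)\geq p+q$.
\item The two costs of any path from~$r$ to a marked leaf sum to at least $p+q$.
\end{enumerate}
\end{prop}

\begin{proof}
We use induction on $p+q$. The claims are clear if $p=0$ or $q=0$, so by symmetry we may assume that $p\geq q\geq1$. Let $G'=G(p-q,q)$.

\medskip

For~(a), fix a satisfying assignment and take the tree of~$G'$ given by induction. In the gadget of~$u$, add the entry edge and the path from $w_0$ to~$w_s$ through the false literals. Attach the true literals to~$u$, each clause to one of its true literals, and each new leaf to its neighbor. The vertices~$w_j$ and the false literals have root paths of cost $(p,0)$. The true literals and the clauses have root paths of cost at most $(p-q,q)$. Thus, the old and new leaves of type~$1$ have cost at most $(p-q,q)+(q,0)=(p,q)$, and the new leaves of type~$2$ have cost $(p,0)+(0,q)=(p,q)$. All other root paths are unchanged.

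\medskip

For~(b), suppose that $T$ is a spanning tree of $G(p,q)$ in which $T_i(v)<p+q$ for every marked leaf~$v$, where $i$ is the type of~$v$. We show that $\varphi$ is satisfiable. By the costs of the edges at the new leaves, every gadget satisfies
\begin{align}\label{eq:short}
 T_1(C)<p\ \text{ for each clause~$C$}\qquad\text{and}\qquad T_2(w_s)<p.
\end{align}
In particular, the root path of a clause contains no entry edge. In the gadget of~$u$, it must therefore pass through~$u$, which gives $T_1(u)<p$.

Next, suppose that the root path of a vertex of~$G'$ contains a new vertex, say from the gadget of~$u$. It then enters this gadget from~$r$ by the entry edge and leaves it through~$u$. This contradicts $T_1(u)<p$. Hence, the edges of~$T$ that belong to~$G'$ form a spanning tree~$T'$ of~$G'$.

By induction, $G'$ has a marked leaf~$u$ of some type~$i$ with $T'_i(u)\geq(p-q)+q=p$, measured with the costs of~$G'$. If $i=1$, then $u$ is still marked and $T_1(u)=T'_1(u)+q\geq p+q$, contrary to the choice of~$T$. So $i=2$ and $T_2(u)\geq p$.

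Consider the root path~$P$ of~$w_s$ in the gadget of this vertex~$u$. Since $T_2(w_s)<p$, the path~$P$ avoids~$u$ and therefore starts with the entry edge of the gadget. Every vertex $v\neq r$ on~$P$ thus has $T_1(v)\geq p$, and \eqref{eq:short} shows that $P$ contains no clause. Consequently, $P$ visits $w_0,\dots,w_s$ in this order and contains exactly one literal of each variable. Declare these literals false and their negations true. The predecessor of a clause~$C$ on its root path is one of its literals. This literal has first cost at most $T_1(C)<p$, so it does not lie on~$P$ and is true. Hence, $\varphi$ is satisfiable.

\medskip

For~(c), we maintain vertex potentials such that $r$ has potential~$0$, all marked leaves have potential $p+q$, and the two costs of each edge sum to the absolute difference of the potentials of its ends. Such potentials exist in the base cases. In~$G'$, the marked leaves have potential~$p$. It suffices to give potential~$p$ to all new unmarked vertices and potential $p+q$ to all marked leaves of $G(p,q)$.
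\end{proof}

To pass from root paths to diameters, let $H(p,q)$ consist of three copies of $G(p,q)$ whose roots are identified.

\begin{prop}\label{prop:diam}
If $\varphi$ is satisfiable, $H(p,q)$ has a spanning tree with $f_1\leq2p$ and $f_2\leq2q$. Otherwise, every spanning tree of $H(p,q)$ has $\max\{f_1,f_2\}\geq2(p+q)$.
\end{prop}

\begin{proof}
In the first case, use the tree from Proposition~\ref{prop:euclid}(a) in each copy. Every path in the resulting tree is contained in the union of two root paths.

In the second case, a spanning tree of $H(p,q)$ induces a spanning tree in each copy, since the copies share only~$r$. Proposition~\ref{prop:euclid}(b) provides one marked leaf per copy, and two of these three leaves have the same type~$i$. The tree path between them passes through~$r$, so its $i$-th cost is at least $2(p+q)$.
\end{proof}

\subsection{Constant Approximation Guarantees}
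Each gadget has $\sigma:=3s+2t+2$ new vertices. Thus, each of the at most $p+q$ subtraction steps multiplies the number of vertices by at most $1+\sigma$, and $H(p,q)$ can be built in polynomial time for fixed $p$ and~$q$. The potentials above show that no edge cost exceeds $p+q$.

Now let $\frac1a+\frac1b>1$. After increasing $a$ and~$b$ slightly, we may assume that they are rational. Choose positive integers $p,q$ with $ap=bq$. Then
\begin{align*}
 p+q=ap\cdot\left(\frac1a+\frac1b\right)>ap=bq.
\end{align*}
By Proposition~\ref{prop:diam}, Lemma~\ref{lem:gap} applies with $B_1=2p$, $B_2=2q$, and $R=2(p+q)$. Together with Proposition~\ref{prop:upper} for $\alpha=1$, we arrive at our main result:

\begin{thm}\label{thm:diam}
Let $a,b\geq1$ be constants. If $\frac1a+\frac1b>1$, the bicriteria version of $\DIAM$ has no $(a,b)$-approximation algorithm unless $\PNP$. This holds even for simple graphs with costs bounded by a constant depending on $a$ and~$b$. If $a$ and $b$ are rational and $\frac1a+\frac1b\leq1$, such an algorithm exists.
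\end{thm}

\subsection{Guarantees Depending on the Number of Vertices}
For $q=1$, the construction is much smaller than the general estimate suggests. The graph $G(p,1)$ arises from $G(0,1)$ in $p$~steps, and there is exactly one marked leaf of type~$2$ before and after each step. Each step therefore adds a single gadget, and $H(p,1)$ has $4+3p\sigma\leq7p\sigma$ vertices. This allows $p$ to grow with the instance.

\begin{thm}\label{thm:growing}
Let $0<\delta<1$, and let $g(n)$ be an integer with $1\leq g(n)\leq n^{1-\delta}$ that is computable in time polynomial in~$n$. Unless $\PNP$, the bicriteria version of $\DIAM$ has no approximation algorithm whose guarantee $(a(n),b(n))$ on graphs with $n$~vertices satisfies
\begin{align*}
 a(n)<1+\frac1{g(n)}\qquad\text{and}\qquad b(n)<1+g(n)\qquad\text{for all }n.
\end{align*}
\end{thm}

\begin{proof}
Set $n=(7\sigma)^{\lceil1/\delta\rceil}$ and $p=g(n)$. Then $H(p,1)$ has at most $7\sigma n^{1-\delta}\leq n$ vertices. Attach further leaves to~$r$ by edges of cost $(0,0)$ until there are exactly $n$~vertices. This does not affect Proposition~\ref{prop:diam}. Since $a(n)\cdot2p<2(p+1)$ and $b(n)\cdot2<2(p+1)$, Lemma~\ref{lem:gap} applies with $B_1=2p$, $B_2=2$, and $R=2(p+1)$.
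\end{proof}

Taking $\delta$ rational, $g(n)=\lfloor n^{1-\delta}\rfloor$, and $a(n)=1$ covers the case in which the budget may not be exceeded:

\begin{cor}\label{cor:exact}
For every $0<\delta<1$, the bicriteria version of $\DIAM$ has no $(1,n^{1-\delta})$-approximation algorithm unless $\PNP$.
\end{cor}

The exponent is best possible. Find the smallest edge cost~$\theta$ such that the edges with $c_2(e)\leq\theta$ contain a spanning tree with $f_1\leq B_1$, using the exact unicriterion algorithm. Then $\theta\leq\opt$, and the tree has $f_2\leq(n-1)\cdot\theta$. This is a $(1,n-1)$-approximation algorithm.

\section{Approximate Unicriterion Algorithms and More Objectives}\label{sec:arb}
We now show that the factor~$\alpha$ in Proposition~\ref{prop:upper} is needed as well. This requires an analog of Proposition~\ref{prop:euclid} for cost vectors with any fixed number of entries, which we obtain in directed graphs. The first step replaces the two truth values by $\ell$~colors. We write $[\ell]=\{1,\dots,\ell\}$. A \emph{pattern} on a set~$Z$ is a map from a nonempty subset of~$Z$ to~$[\ell]$.

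\begin{lem}\label{lem:patterns}
For every fixed $\ell\geq1$, one can compute from~$\varphi$ in polynomial time a set~$Z$ and a nonempty family~$\mathcal C$ of patterns on~$Z$ with the following properties:
\begin{enumerate}[label=(\alph*)]
\item If $\varphi$ is satisfiable, some coloring $\chi\colon Z\to[\ell]$ agrees with every pattern in~$\mathcal C$ on at least one element.
\item If $\varphi$ is unsatisfiable, every coloring $\tau\colon Z\to[\ell]$ extends some pattern in~$\mathcal C$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\ell=1$, take one element and the only pattern on it. For $\ell>1$, take a disjoint copy $(Z_x,\mathcal C_x)$ of the system for $\ell-1$ for each variable~$x$ of~$\varphi$, and let $Z$ be the union of the sets~$Z_x$. For each clause, consider all ways of choosing
\begin{itemize}
\item for each positive literal~$x$ of the clause, a pattern in~$\mathcal C_x$, and
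\item for each negative literal~$\neg x$ of the clause, a one-element pattern $z\mapsto\ell$ with $z\in Z_x$.
\end{itemize}
For each choice, put the union of the chosen patterns into~$\mathcal C$. Their domains are disjoint, so the union is a pattern. Since clauses have at most three literals and $\ell$ is fixed, the construction is polynomial.

For~(a), fix a satisfying assignment. If $x$ is true, color~$Z_x$ as given by induction. If $x$ is false, give all of~$Z_x$ the color~$\ell$. Every pattern in~$\mathcal C$ has a part chosen for a true literal, and the coloring agrees with this part on some element.

For~(b), declare $x$ true if and only if $\tau$ uses the color~$\ell$ on~$Z_x$. Some clause is violated by this assignment. For each of its positive literals~$x$, the coloring~$\tau$ maps $Z_x$ into $[\ell-1]$ and, by induction, extends a pattern in~$\mathcal C_x$. For each of its negative literals~$\neg x$, some $z\in Z_x$ has $\tau(z)=\ell$. The union of these patterns belongs to~$\mathcal C$ and is extended by~$\tau$.
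\end{proof}

Let $e_i$ denote the $i$-th unit vector. As before, $T(v)$ is the cost vector of the root path of~$v$ in~$T$.

\begin{prop}\label{prop:dag}
For every fixed nonzero $y\in\mathbb Z_{\geq0}^\ell$, one can compute from~$\varphi$ in polynomial time an acyclic directed graph $D(y)$ with arc costs in $\{0,e_1,\dots,e_\ell\}$, a root~$r$ from which all vertices are reachable, and a nonempty set of terminals, such that the following holds:
\begin{enumerate}[label=(\alph*)]
\item If $\varphi$ is satisfiable, some spanning arborescence~$T$ has $T(v)\leq y$ for all vertices~$v$.
\item If $\varphi$ is unsatisfiable, every spanning arborescence~$T$ has a terminal~$v$ with $T(v)=|y|\cdot e_j$ for some~$j$ with $y_j>0$.
\item The entries of the cost of any path from~$r$ to a terminal sum to~$|y|$.
\end{enumerate}
\end{prop}

\begin{proof}
We use induction on~$|y|$. If $|y|=1$, take a single arc of cost~$y$ from~$r$ to a terminal. Otherwise, let $I=\{i:y_i>0\}$, and let $(Z,\mathcal C)$ be the system from Lemma~\ref{lem:patterns} with $I$ as the set of colors. Take disjoint copies of the graphs $D(y-e_i)$ for $i\in I$ and identify their roots. For every tuple $(u_i)_{i\in I}$ in which $u_i$ is a terminal of $D(y-e_i)$, add a separate block consisting of
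\begin{itemize}
\item a vertex for each $z\in Z$, with arcs $(u_i,z)$ of cost~$0$ for all $i\in I$, and
\item a vertex for each $C\in\mathcal C$, with arcs $(z,C)$ of cost $e_{C(z)}$ for all~$z$ in the domain of~$C$.
\end{itemize}
The terminals of $D(y)$ are the pattern vertices of these blocks. The size is polynomial because $y$ is fixed, and (c) is immediate.

For~(a), use the arborescences given by induction and the coloring~$\chi$ from Lemma~\ref{lem:patterns}(a). In each block, attach $z$ to~$u_{\chi(z)}$, so that $T(z)\leq y-e_{\chi(z)}$. Attach each pattern~$C$ to an element~$z$ with $C(z)=\chi(z)$. Then $T(C)\leq y$.

For~(b), note that no arc enters $D(y-e_i)$ from outside, so $T$ induces a spanning arborescence in it. By induction, it has a terminal~$u_i$ with $T(u_i)=(|y|-1)\cdot e_j$ for some $j\in I$. Consider the block of this tuple. Each of its vertices $z\in Z$ has one of the~$u_i$ as its predecessor, so $T(z)=(|y|-1)\cdot e_{\tau(z)}$ for some coloring $\tau\colon Z\to I$. By Lemma~\ref{lem:patterns}(b), $\tau$ extends a pattern $C\in\mathcal C$. If $z$ is the predecessor of~$C$ in~$T$, we obtain
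\begin{align*}
 T(C)=(|y|-1)\cdot e_{\tau(z)}+e_{C(z)}=|y|\cdot e_{\tau(z)},
\end{align*}
as required.
\end{proof}

Consider the $k$-criteria version of $\RAD_{d,h}$, let $\alpha=\frac dh$, and assume that $\sum_i\frac\alpha{a_i}>1$. As before, we may take the~$a_i$ to be rational. Choose positive integers $p_1,\dots,p_k$ for which all products $a_ip_i$ are equal. Then, for every~$i$,
\begin{align}\label{eq:choice}
 d\cdot\sum_{j=1}^kp_j=a_i\cdot hp_i\cdot\sum_{j=1}^k\frac\alpha{a_j}>a_i\cdot hp_i.
\end{align}
Let $y\in\mathbb Z^{kd}$ consist of $k$~groups of $d$~entries, where all entries of the $i$-th group equal~$p_i$. In $D(y)$, let $c_i$ be the $i$-th group of entries of the arc costs.

If $\varphi$ is satisfiable, Proposition~\ref{prop:dag}(a) gives an arborescence with $f_i\leq hp_i$ for all~$i$. Otherwise, by Proposition~\ref{prop:dag}(b), every arborescence has $f_i\geq|y|=d\cdot\sum_jp_j$ for some~$i$. By~\eqref{eq:choice}, Lemma~\ref{lem:gap} applies with $B_i=hp_i$ and $R=|y|$. Combining this with Proposition~\ref{prop:upper} gives the exact threshold:

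\begin{thm}\label{thm:rad}
Fix integers $k\geq1$ and $1\leq h\leq d$ and constants $a_1,\dots,a_k\geq1$, and let $\alpha=\frac dh$. If $\sum_i\frac\alpha{a_i}>1$, the $k$-criteria version of $\RAD_{d,h}$ has no $(a_1,\dots,a_k)$-approximation algorithm unless $\PNP$. This holds even for acyclic graphs with all cost entries in $\{0,1\}$. If the $a_i$ are rational and $\sum_i\frac\alpha{a_i}\leq1$, such an algorithm exists.
\end{thm}

For $k=1$, the theorem shows that $\alpha$ is the best possible unicriterion guarantee. For $k=2$, the boundary consists of the pairs $(\alpha\cdot(1+\epsilon),\alpha\cdot(1+\frac1\epsilon))$ with $\epsilon>0$. So the two losses do multiply for this problem.

\section{Instances with an Easy Weighted Sum Problem}\label{sec:literal}
The weighted sum problem in~\cite{HRTW} asks for a solution minimizing $f_1+\gamma\cdot f_2$ for a given $\gamma>0$. We modify our bicriteria instances so that this problem becomes easy, now allowing parallel edges.

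\medskip

In $H(p,q)$, let $N=p+q$ and join $r$ to every other vertex by two further edges of costs $(N,0)$ and $(0,N)$. Proposition~\ref{prop:diam} remains true: if a tree uses a new edge in one of the three copies, that copy contains a vertex whose root path has cost at least~$N$ in one component, which is all that the proof needs.

The new edges form two stars with objective values $(2N,0)$ and $(0,2N)$. Proposition~\ref{prop:euclid}(c) also remains true. Hence, in any spanning tree, the two costs of the path between marked leaves of different copies sum to at least~$2N$, and
\begin{align*}
 f_1+\gamma\cdot f_2\geq2N\cdot\min\{1,\gamma\}.
\end{align*}
The better of the two stars therefore solves the weighted sum problem exactly.

\medskip

In $D(y)$ with $k=2$, let $N=|y|$ and add two arcs of costs $Ne_1$ and $Ne_{d+1}$ from~$r$ to every other vertex. An arborescence that uses a new arc has $\max\{f_1,f_2\}\geq N$, so the reduction remains valid. The two stars have objective values $(N,0)$ and $(0,N)$. The cost entries of every path from~$r$ to a terminal still sum to at least~$N$. By~\eqref{eq:norm}, every arborescence thus satisfies
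\begin{align*}
 \alpha\cdot(f_1+\gamma\cdot f_2)\geq N\cdot\min\{1,\gamma\},
\end{align*}
and the better star is an $\alpha$-approximate solution of the weighted sum problem.

\medskip

Finally, \cite{HRTW} assumes positive objective values. Adding a sufficiently small positive constant to both objectives, and to $B_1$ and~$B_2$, achieves this. It preserves the guarantee of the stars and the strict inequalities in Lemma~\ref{lem:gap}. We conclude:

\begin{cor}\label{cor:literal}
If parallel edges are allowed, the bicriteria lower bounds of Theorems~\ref{thm:diam} and~\ref{thm:rad} hold on classes of instances whose weighted sum problem can be solved exactly and within the factor~$\alpha$, respectively, in polynomial time. Hence, for rational $\alpha\geq1$, the guarantee in the general theorems of~\cite{HRTW} cannot be replaced by any constant pair $(a,b)$ with $\frac1a+\frac1b>\frac1\alpha$ unless $\PNP$.
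\end{cor}

\section{Conclusion}\label{sec:conclusion}
Assuming $\textsf{P}\neq\textsf{NP}$, weighted sums give the best possible constant guarantees for spanning trees with two diameters. The same holds for robust minimum-radius arborescences with any fixed number of objectives and any rational unicriterion factor~$\alpha$. For constant~$\epsilon$, the room for improving the general guarantee $(\alpha\cdot(1+2\epsilon),\alpha\cdot(1+\frac2\epsilon))$ thus ends at the curve $\frac1a+\frac1b=\frac1\alpha$.

\medskip

Three questions remain open. First, our results for $\alpha>1$ and for $k\geq3$ need directed graphs, since the proof of Proposition~\ref{prop:dag} relies on paths being unable to return to an earlier part of the construction. We do not know whether the same thresholds hold in undirected graphs. Second, planar graphs are covered neither by our reduction nor by the approximation scheme for bounded treewidth in~\cite{Marathe}. Third, our objectives are maxima over paths, so a single long path suffices for the lower bound. Objectives that are total costs, such as those in Table~1 of~\cite{HRTW}, require different arguments.

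\end{document}
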